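# A Plateau Law for Action Hallucination in State-Lipschitz Policies at Generic Tolerances

Claude

*Autonomous unpublished manuscript*

## Abstract

The topological and precision barriers for generative robot policies are proved at one frozen state, and a policy can evade both by collapsing onto a single safe action. We ask how much hallucination remains when the action must depend on the state in an $L$-Lipschitz way. We consider a compact smooth state manifold, a compact convex action set, and any continuous constraint under which every state has a strictly safe action. For all but countably many tolerances, the least hallucination rate is either zero for large $L$ or asymptotic to $\kappa L^{-c}$. The integer $c$ is the largest codimension of a set of states whose removal permits a continuous safe choice. The constant $\kappa$ is given by a weighted least-area problem for that set. No assumption is made on the topology of the safe sets. For small tolerances around a smooth bundle of contact manifolds, there are no exceptional values. For side grasps of a glass with arbitrary axis, the optimal worst-case rate at tolerance $\delta\in(0,1)$ is asymptotic to $(1-\delta)^2/(2L^2)$, although the safe set is connected at every state.

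## 1 Introduction

Soh and Lim [1] explain why generative vision-language-action models (VLAs) can produce invalid actions. A continuous latent head that covers two separated modes must cross the gap between them. A head that must hit a thin contact tube has to fold or collapse volume. Both results fix the state, and neither penalizes a head that always returns the same safe action there.

Their own contact example suggests a further question. The valid side grasps of an upright glass form a ring, and one point of the ring suffices. Now let the glass tilt. A continuous choice of approach direction for every axis would be a nowhere-vanishing tangent field on the sphere, which does not exist. Every latent code therefore fails at some state. Noise can move these failures around, and a steeper policy can squeeze them into a smaller region. *Exactly how small can the hallucination rate be made?*

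We answer this to leading order in the Lipschitz constant. It is asymptotically optimal to fail only in a thin tube around a *seam* in state space. The codimension of the seam gives the exponent. Its area, weighted by the cost of crossing it, gives the constant.

**Contributions.**

- A **Plateau law** (Theorem 6). For any continuous, strictly feasible constraint and all but countably many tolerances, we determine the leading term of the optimal average and worst-case rates.
- A **slicing lemma with constant one** (Lemma 8). It extracts a polyhedral seam from an arbitrary sequence of failure sets without using homology.
- An **analysis of smooth contact tasks** (Theorems 10 and 11). At small tolerances the law has no exceptions, and the exponent is the first obstruction to a section. For spheres of contacts, the constant is an explicit multiple of the least area of a zero set.

**Related Work.** Bounds for a fixed multimodal target appear in [1–5]. They constrain dependence on the latent. For dependence on the state, [6] proves a defect of order $L^{-1}$ for Lipschitz actors crossing a switch between separated branches, a codimension-one effect. Qualitative obstructions to continuous choice are known in kinematics [7], motion planning [8] and canonicalization [9]. Distribution-valued planners are studied in [10, 11].

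The closest sharp results concern Ginzburg–Landau and $p$-Dirichlet energies [12–14]. They produce a Plateau problem in codimension $k$ for a fixed $(k-2)$-connected target manifold with abelian fundamental group. Non-abelian targets in codimension two are studied in [15, 16]. Our functional is different, and our theorem does not imply those results. It does allow every codimension and targets that vary with the state. The targets need not be manifolds, and the obstruction need not lie in their first nontrivial homotopy group.

We borrow several techniques. Random grids and retractions onto skeleta come from Federer and Fleming [17], Bethuel [18], and Hang and Lin [19]. Discarding unrectifiable mass by projection follows Almgren [20]. Grids aligned with a rectifiable set appear in Feuvrier [21].

## 2 Preliminaries

This section defines the hallucination rates and the least-area problem. All proofs are in the appendix.

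**States and Constraints.**

**Assumption 1.** The state space $\mathcal S\subset\mathbb R^N$ is a compact connected smooth $n$-manifold, $n\ge1$, possibly with boundary. The action set $\mathcal A\subset\mathbb R^d$ is compact and convex. The violation $g:\mathcal S\times\mathcal A\to\mathbb R$ is continuous. An action is *safe at tolerance $\delta$* if $g(s,a)\le\delta$. We consider tolerances $\delta>\delta_0:=\max_s\min_a g(s,a)$.

For instance, $g$ may be the distance to the set of pairs accepted by a validity oracle. Lipschitz constants on $\mathcal S$ refer to its path metric. A *state density* is a positive continuous probability density $w$ on $\mathcal S$, and $w(B):=\int_Bw$. We write $\mathcal H^p$ for Hausdorff measure and $|B|$ for Lebesgue measure.

**Definition 2 (Optimal rates).** An *$L$-head* is a continuous map $\pi:\mathcal S\times\mathbb R^m\to\mathcal A$, with $m$ arbitrary, such that every $\pi(\cdot,z)$ is $L$-Lipschitz. For $Z\sim\mathcal N(0,I_m)$, put $H_\pi(s;\delta)=\Pr[g(s,\pi(s,Z))>\delta]$. Taking infima over $L$-heads, define
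$$H_w(L,\delta)=\inf_\pi\int H_\pi(s;\delta)\,w(s)\,ds,\qquad H^*(L,\delta)=\inf_\pi\sup_sH_\pi(s;\delta).$$

No coverage of modes is required. Clearly $H_w\le H^*$. By Fubini's theorem, $H_w=\inf_fw(B_f)$ over $L$-Lipschitz maps $f:\mathcal S\to\mathcal A$, where $B_f=\{s:g(s,f(s))>\delta\}$.

**Seams.** Call a map $f$ from a subset of $\mathcal S$ to $\mathcal A$ *strictly safe* if $\sup_sg(s,f(s))<\delta$.

**Definition 3 (Seam exponent).** Let $c(\delta)$ be the largest integer $k\le n$ such that a continuous strictly safe map exists outside some closed set of Hausdorff dimension at most $n-k$. If one exists on all of $\mathcal S$, put $c(\delta)=\infty$.

**Definition 4 (Seamed policy).** A *seamed policy of codimension $k$* is a pair $(\Sigma,f)$ with the following properties.

1. $\Sigma$ is a closed subset of a finite union of compact smooth $(n-k)$-submanifolds of $\mathcal S$, possibly with boundary.
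2. $f:\mathcal S\setminus\Sigma\to\mathcal A$ is strictly safe and locally Lipschitz, with $\|Df(s)\|\le C(1+1/\operatorname{dist}(s,\Sigma))$ for some $C$.
3. $\mathcal H^{n-k}$-almost every $x\in\Sigma$ is *regular*. This means that $x\notin\partial\mathcal S$ and that, near $x$, we have $\Sigma=\{v=0\}$ and $f(s)=\varphi(s,v(s)/|v(s)|)$, with $v$ a smooth submersion to $\mathbb R^k$ and $\varphi$ Lipschitz.

At a regular point $x$, the *link* is the map $\omega\mapsto\lim_{t\downarrow0}f(\exp_xt\omega)$ on the unit sphere normal to $\Sigma$. Its values lie in $O_x=\{a\in\mathcal A:g(x,a)<\delta\}$.

**Definition 5 (Plateau value).** The *filling cost* at a regular point is
$$e(x)=\inf_F\ \operatorname{Lip}(F)^k\,\bigl|F^{-1}(\mathcal A\setminus O_x)\bigr|.$$
Here $F$ ranges over Lipschitz maps from a $k$-ball to $\mathcal A$ whose boundary values are homotopic to the link within $O_x$. The radius of the ball is immaterial. The *Plateau value* is
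$$\mathcal P_k(w,\delta)=\inf_{(\Sigma,f)}\int_\Sigma e\,w\,d\mathcal H^{n-k},$$
taken over seamed policies of codimension $k$, with $\inf\emptyset=\infty$.

For $k=1$, the link is a pair of actions, and $e$ measures the unsafe length of a path between them. For $k=2$, the link is a loop, and $e$ measures the unsafe area needed to fill it.

## 3 Hallucination from Continuity in the State

### 3.1 Seam Barrier for General Constraints

Our main result identifies the optimal rate with the Plateau value.

**Theorem 6 (Plateau law).** *Suppose Assumption 1 holds, and write $c=c(\delta)$. If $c=\infty$, then $H^*(L,\delta)=0$ for large $L$. Otherwise $1\le c\le n$, and the following hold.*

*(i) Except for at most $n$ tolerances, $H_w(L,\delta)$ and $H^*(L,\delta)$ are both $\Theta(L^{-c})$.*

*(ii) Except for a countable set of tolerances that does not depend on $w$,*
$$\lim_{L\to\infty}L^cH_w(L,\delta)=\mathcal P_c(w,\delta),\qquad\lim_{L\to\infty}L^cH^*(L,\delta)=\sup_w\mathcal P_c(w,\delta),$$
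*and both limits are positive and finite.*

Exceptions do occur: Appendix A.7 gives a tolerance at which $H_w=\Theta(L^{-3/2})$. Theorem 6 follows from a comparison that holds at every tolerance.

**Theorem 7 (Comparison).** *Suppose Assumption 1 holds, $1\le k\le n$, and $\delta_0<\delta<\delta'$. As $L\to\infty$:*

*(a) $\liminf L^kH_w(L,\delta)\ge\mathcal P_k(w,\delta')$. If the left side is zero, then $c(\delta')>k$.*

*(b) $\limsup L^kH_w(L,\delta)\le\mathcal P_k(w,\delta)$.*

*(c) $\limsup L^kH^*(L,\delta')\le\sup_w\mathcal P_k(w,\delta)$. Also $H^*(2L,\delta')\le CH_w(L,\delta)$, with $C$ independent of $L$.*

The main difficulty is (a), since the failure set of a good policy need not resemble a tube. Slicing it with a random cubical grid produces a seam. However, this counts the failure volume once for each family of coordinate $k$-planes, and so loses a constant factor. The next lemma removes that loss.

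A *complex* is a locally finite face-to-face decomposition of $\mathbb R^N$ into convex polytopes. Write $X^k$ for its $k$-skeleton and $b_\sigma$ for the barycenter of a cell $\sigma$. The *dual* $\sigma^*$ of a $k$-cell is the union of the simplices $[b_{\sigma_k},\dots,b_{\sigma_N}]$ over all flags $\sigma=\sigma_k\subset\dots\subset\sigma_N$.

**Lemma 8 (Slicing with constant one).** *Let $1\le k<N$ and $t_j\downarrow0$. Let $B_j\subset\mathbb R^N$ be uniformly bounded Borel sets with $\sup_jt_j^{-k}|B_j|<\infty$. Let $K_j$ be compact sets whose $t_j$-neighborhoods lie in $B_j$, and let $0\le\tilde w\in C_c(\mathbb R^N)$.*

*For every $\varepsilon>0$ there are an index $j$, a complex of mesh at most $\varepsilon$, and a $C^1$ diffeomorphism $\Psi$ with $\|\Psi-\mathrm{id}\|_{C^1}\le\varepsilon$, such that $\Psi(X^{k-1})\cap K_j=\emptyset$ and*
$$t_j^{-k}\sum_{\dim\sigma=k}\mathcal H^k(\sigma\cap\Psi^{-1}K_j)\int_{\sigma^*}\tilde w\,d\mathcal H^{N-k}\ \le\ \liminf_{i\to\infty}t_i^{-k}\int_{B_i}\tilde w+\varepsilon.\tag{1}$$
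*If $t_i^{-k}|B_i|\to0$, one can arrange $\Psi=\mathrm{id}$ and $X^k\cap K_j=\emptyset$.*

The proof (Appendix A.2) splits the limiting failure measure into rectifiable, unrectifiable and diffuse parts. A random Voronoi complex crosses the first part perpendicularly and avoids almost all of the other two.

**Implications for VLAs.** Mode collapse does not remove this barrier, because Definition 2 already permits it. A discrete latent with state-independent probabilities does not help either, since the Fubini argument applies to any latent law.

State-dependent gating does escape the barrier. One can cover $\mathcal S$ by open sets on which a constant action is safe and sample among them with a partition of unity. When $c<\infty$, this gain comes, outside the exceptional tolerances, from giving up a Lipschitz bound for fixed noise.

The law also constrains sampler depth. Suppose each of $K$ steps is $\Lambda$-Lipschitz as a map of $(s,a)$, with $\Lambda>1$. Then $L\le\Lambda^K$. In case (i), reaching rate $\eta$ requires $K\ge(\log(1/\eta)-O(1))/(c\log\Lambda)$.

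### 3.2 Seam Barrier for Contact Tasks

We now let the contact manifold of [1] move with the state.

**Assumption 9.** The sets $\mathcal M(s)\subset\mathcal A$ are nonempty compact manifolds without boundary and form a smooth fiber subbundle of $\mathcal S\times\mathbb R^d$. The violation is $g(s,a)=\operatorname{dist}(a,\mathcal M(s))$. Fix $\bar\delta>0$ such that the nearest point $\Pi(s,a)\in\mathcal M(s)$ is unique and smooth wherever $\operatorname{dist}(a,\mathcal M(s))<\bar\delta$.

**Theorem 10 (No exceptional tolerances).** *Under Assumptions 1 and 9, Theorem 6 holds without exceptions for $\delta\in(0,\bar\delta)$. The exponent $c$ is the least $k$ such that the bundle has no continuous section over the $k$-skeleton of a smooth triangulation of $\mathcal S$. If there is no such $k$, then $c=\infty$.*

The obstruction need not be the primary one. Take $\mathcal S=S^4\times S^1$, and let $\mathcal M(s)\cong S^2$ consist of the unit self-dual two-forms at the point of $S^4$. A section exists over the $3$-skeleton, whose projection to $S^4$ is null-homotopic. None exists over a copy of $S^4$, which has no almost complex structure. Thus $c=4$, and the seams are curves whose links lie in $\pi_3(S^2)$.

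For the primary obstruction of a sphere bundle, the constant simplifies. Let $\omega_k$ be the volume of the unit $k$-ball.

**Theorem 11 (Spheres of contacts).** *In Assumption 9, suppose $\partial\mathcal S=\emptyset$ and $\mathcal M(s)$ is the unit sphere of $E_s$, where $E\subset\mathcal S\times\mathbb R^d$ is a smooth vector bundle of rank $1\le k\le n$. For $0<\delta<1$,*
$$\lim_{L\to\infty}L^kH_w(L,\delta)=\omega_k(1-\delta)^k\,\inf_\xi\int_{\{\xi=0\}}w\,d\mathcal H^{n-k},$$
*where $\xi$ ranges over smooth sections of $E$ transverse to zero.*

**Corollary 12 (The tilted glass).** *Let the state be an axis $s\in S^2$, let $\mathcal A$ be the unit ball of $\mathbb R^3$, and let $\mathcal M(s)$ be the circle of unit approach directions perpendicular to $s$. For $0<\delta<1$,*
$$H_w(L,\delta)\sim\frac{2\pi(1-\delta)^2\min w}{L^2},\qquad H^*(L,\delta)\sim\frac{(1-\delta)^2}{2L^2}.$$

**Implications for VLAs.** In Corollary 12 every safe set is connected, so the topological barrier of [1] does not apply. The constant stays bounded as $\delta\to0$, so the effect also differs from the precision barrier. The two formulas show the role of noise. On average, a deterministic head can hide its two defects at the least likely state. In the worst case, noise must spread them evenly.

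## 4 Conclusions, Discussion, and Future Work

A policy can have a safe action at every state and still be unable to choose one continuously. Under Assumption 1, at all but countably many tolerances, the resulting hallucination rate has an exact leading term. Topology determines its exponent, and a least-area problem determines its constant.

**Limitations and future work.** The results are asymptotic and give no rate of convergence. The sharp worst-case constant uses heads that are continuous in the latent, with no Lipschitz bound in that variable. We evaluate $\mathcal P_c$ only for the primary obstruction of sphere bundles. We also treat a single decision or action chunk. In closed loop a policy can steer away from its own seam, which calls for a separate analysis.

# Supplementary Material

## A Seam Barrier: Proofs and Additional Details

By adding a coordinate, we may assume $N>n$. Let $\mathcal S^t$ be the closed $t$-neighborhood of $\mathcal S$ in $\mathbb R^N$. Besides Sard's theorem and the coarea formula, we use the following classical facts.

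- **(F1)** For a finite Borel measure $\mu$, the set where $\limsup_{t\downarrow0}t^{-p}\mu(B(x,t))>0$ has $\sigma$-finite $\mathcal H^p$ measure [22, Ch. 6].
- **(F2)** A Borel set of finite $\mathcal H^p$ measure splits into a Borel part covered by countably many $C^1$ $p$-submanifolds and a purely unrectifiable part. The latter has null projection on almost every $p$-plane, by the Besicovitch–Federer theorem [22, Chs. 15 and 18].
- **(F3)** For $\Sigma$ as in Definition 4 and compact $K\subset\mathcal S$,
$$\limsup_{t\downarrow0}t^{-k}\operatorname{vol}\{s\in K:\operatorname{dist}(s,\Sigma)\le t\}\le C_{\mathcal S}\,\mathcal H^{n-k}(\Sigma\cap K).$$
This is the Minkowski content theorem [23, 3.2.39], applied in charts.

### A.1 Thickening the state space and building seams

**Lemma 13 (Thickening).** *Given $w$ and $\varepsilon>0$, there are $\varepsilon_1\in(0,\varepsilon]$, a smooth submersion $r$ from a neighborhood of $\mathcal S^{4\varepsilon_1}$ to $\mathcal S\setminus\partial\mathcal S$, and a random vector $u$ with a smooth density $\beta$ supported in $\{|u|\le\varepsilon_1\}$, such that:*

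- *$|r(x)-x|\le\varepsilon$ and $\|Dr\|\le1+\varepsilon$;*
- *if $s\sim w$ is independent of $u$, the law of $r(s+u)$ is at most $(1+\varepsilon)w$;*
- *$u$ is a continuous function of a standard Gaussian vector.*

*Proof.* If $\partial\mathcal S=\emptyset$, let $r$ be the nearest-point projection on a thin tube. Otherwise, extend $\mathcal S$ slightly past its boundary, project onto the extension, and flow for a short time along a field that points inward on $\partial\mathcal S$.

Take the flow time small, and then $\varepsilon_1$ small. The maps $s\mapsto r(s+u)$ are then uniformly $C^1$-close to the identity, so they are embeddings with Jacobian close to $1$. Since $w$ is positive and continuous, the second property follows by a change of variables. Finally, take $\beta$ to be a radial bump and obtain $u$ by radial rearrangement of a Gaussian. ∎

Fix a complex of mesh at most $\varepsilon_1$ and an integer $1\le k\le n+1$. In the barycentric subdivision, write $x=\sum_{i=0}^N\lambda_ib_{\sigma_i}$ and put $\varrho=\sum_{i<k}\lambda_i$. The set $X_*=\{\varrho=0\}$ is the union of the duals of the $k$-cells. Off $X_*$, define
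$$R(x)=\varrho^{-1}\sum_{i<k}\lambda_ib_{\sigma_i}\in X^{k-1}.$$
The map $R$ is continuous and keeps each point in its cell. On bounded sets, $\|DR\|\le C/\varrho\le C'/\operatorname{dist}(\cdot,X_*)$.

Let $\tau$ be an $(N-k)$-simplex of $\sigma^*$. Near its relative interior, write $x=x'+v(x)$, with $x'\in\operatorname{aff}\tau$ and $v(x)$ parallel to $\sigma$. Then $v$ is affine and
$$v(x)=\sum_{i<k}\lambda_i(b_{\sigma_i}-b_\sigma)=\varrho\,(R(x)-b_\sigma).\tag{2}$$
So $R(x)$ is the point where the ray from $b_\sigma$ in direction $v(x)$ leaves $\sigma$.

**Lemma 14 (From skeleton to seam).** *Let $F$ be an $\mathcal A$-valued map on the $(k-1)$-faces of the cells that meet $\mathcal S^{\varepsilon_1}$, Lipschitz on each face. For almost every $u$, the pair*
$$\Sigma_u=\{s:s+u\in X_*\},\qquad f_u(s)=F(R(s+u))$$
*satisfies Definition 4, except possibly for strict safety. If $k=n+1$, then $\Sigma_u=\emptyset$.*

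*Proof.* For almost every $u$, both $\mathcal S+u$ and $\partial\mathcal S+u$ are transverse to the affine hull of every simplex of $X_*$. This gives condition 1 and the last claim. The points of $\Sigma_u$ that lie on $\partial\mathcal S$ or map into lower-dimensional simplices form an $\mathcal H^{n-k}$-null set. All other points are regular by (2).

For the derivative bound, it suffices to show that $\operatorname{dist}(s,\Sigma_u)\le C\operatorname{dist}(s+u,X_*)$ near each $s_0\in\Sigma_u$. Let $\tau_0$ be the simplex whose relative interior contains $s_0+u$. Locally, $X_*$ is the preimage of a cone under the projection along $\tau_0$. By transversality, this projection restricted to $\mathcal S+u$ is a coordinate projection in a suitable chart, also at boundary points. The inequality follows. ∎

**Lemma 15.** *For $\delta>\delta_0$ we have $c(\delta)\ge1$. If $1\le k\le n$ and $c(\delta)\ge k$, then $\mathcal P_k(w,\delta)<\infty$.*

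*Proof.* Take $\varepsilon$ small. Assign to each vertex $y$ of a fine grid an action minimizing $g(r(y),\cdot)$, and apply Lemma 14 with $k=1$. The result is strictly safe by uniform continuity of $g$. Hence $c(\delta)\ge1$.

Now let $f$ be continuous and strictly safe off a closed set $\Sigma$ of dimension at most $n-k$. Then $r^{-1}(\Sigma)$ has dimension at most $N-k$, so the $(k-1)$-skeleton of almost every translate of a cubical grid misses it. On the relevant faces, approximate $f\circ r$ uniformly by a Lipschitz map to $\mathcal A$. Lemma 14 then gives a seamed policy.

For any seamed policy, condition 2 makes the links uniformly Lipschitz. Coning them to a point of $\mathcal A$ shows that $e$ is bounded. The seam has finite area, so its cost is finite. ∎

### A.2 Proof of the slicing lemma (Lemma 8)

Put $p=N-k$. Pass to a subsequence along which the lower limit in (1) is a limit and $\mu_j=t_j^{-k}\mathbf 1_{B_j}dx$ converges weakly to some $\mu$. Constants $C$ depend only on $N$, $\|\tilde w\|_\infty$ and $\sup_j\mu_j(\mathbb R^N)$. It suffices to prove (1) with error $C\varepsilon$ for small $\varepsilon$.

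A maximal family of disjoint $t_j$-balls centered in $K_j\cap B(x,t)$ shows that, for $t\ge t_j$,
$$K_j\cap B(x,t)\text{ is covered by at most }Ct_j^{-p}\mu_j(B(x,2t))\text{ balls of radius }2t_j.\tag{3}$$
The $k$-skeleton of a uniformly shifted cubical grid of side $h$ meets one such ball with probability at most $C(t_j/h)^p$. Hence it meets $K_j$ with probability at most $Ch^{-p}\mu_j(\mathbb R^N)$. This proves the last claim of the lemma.

**Step 1: Decomposing the limit measure.** By (F1), (F2), Egorov's theorem and inner regularity, all but $\varepsilon$ of $\mu$ is carried by finitely many disjoint compact sets of three kinds:

- a set $D$ with $\sup_{x\in D}\mu(B(x,t))=o(t^p)$ as $t\downarrow0$;
- a set $Y$ whose projections on all coordinate $p$-planes of some orthonormal frame are null;
- sets $\Gamma_i$, each contained in a $C^1$ $p$-submanifold.

**Step 2: Flattening.** Take a grid of small side $b$. Shift it so that the $\varepsilon b$-neighborhood of its walls has $\mu$-mass at most $C\varepsilon$. For small $b$, each cube meets at most one of the sets in Step 1.

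Suppose a cube $Q$ meets $\Gamma_i$. Then $\Gamma_i\cap Q$ lies in the graph of a $C^1$ map $\gamma$ over the affine tangent plane $T$ at one of its points. Uniformly in $Q$, we have $|\gamma|=o(b)$ and $\|D\gamma\|=o(1)$ on the projection of $Q$. Choose a cutoff $\chi$ supported inside $Q$, equal to $1$ at distance at least $\varepsilon b/2$ from $\partial Q$, with $\|D\chi\|\le C/(\varepsilon b)$. On $Q$ set
$$\Psi(x)=x+\chi(x)\,\gamma(\operatorname{proj}_Tx).$$
On all other cubes let $\Psi$ be the identity.

Then $\|\Psi-\mathrm{id}\|_{C^1}\to0$ as $b\to0$, and $\Psi$ is the identity near $D\cup Y$. Its inverse maps into $T$ the points of $\Gamma_i\cap Q$ at distance at least $\varepsilon b$ from $\partial Q$.

List these flattened pieces, together with $Y$, as $E_1,\dots,E_l$. They are disjoint compact sets. Each has an orthonormal frame in which *at most one coordinate $p$-plane receives a projection of positive measure*.

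Fix $b$ small. Replace $K_j,B_j,\mu_j,\mu$ by their images under $\Psi^{-1}$, keeping the notation. Then (3) still holds with a larger constant, and $t_j^{-k}\mathbf 1_{K_j}dx\le(1+\varepsilon)\mu_j$. The integral $\int\tilde w\,d\mu$ has changed by at most $\varepsilon$. The complement of $D\cup\bigcup_iE_i$ has mass at most $C\varepsilon$.

**Step 3: A random complex.** Take $\rho$ small, and put $h=\varepsilon\rho$ and $Q_\alpha=\rho(\alpha+[0,1)^N)$ for $\alpha\in\mathbb Z^N$. Say that $\alpha$ has type $D$ or $E_i$ if $Q_\alpha$ is within $2\sqrt N\rho$ of that set. For small $\rho$, each $\alpha$ has at most one type. Let $G_\alpha$ be the frame of $E_i$ if $\alpha$ has type $E_i$, and the identity otherwise.

Choose independent uniform shifts $\zeta\in[0,\rho)^N$ and $\xi_\alpha\in[0,1)^N$. In each block $\zeta+Q_\alpha$, place sites at the points of the lattice $\zeta+hG_\alpha(\mathbb Z^N+\xi_\alpha)$. Our complex is the Voronoi diagram of all these sites.

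The sites are $Ch$-dense, and each ball of radius $h$ contains at most $C$ of them. Hence cells have diameter at most $Ch$, each ball of radius $h$ meets at most $C$ cells, and $\mathcal H^p(\sigma^*)\le Ch^p$. The cells containing a point are determined by the sites within distance $C_1h$, where $C_1$ depends only on $N$.

Call the $C_1h$-neighborhood of the block boundaries the *wall zone*. Outside it, the complex agrees with the cubical Voronoi tiling $\mathcal C_\alpha$ of the local lattice. There $\mathcal H^p(\sigma^*)=h^p$.

**Step 4: Conditioning block by block.** If $\alpha$ has type $D$, call $\xi_\alpha$ *good* when the $k$-skeleton of $\mathcal C_\alpha$ misses $K_j\cap(\zeta+Q_\alpha)$. By (3), for every $\zeta$ this fails with probability at most
$$C(\varepsilon\rho)^{-p}\mu_j\bigl(\bar B(x_\alpha,C\rho)\bigr)\quad\text{for some }x_\alpha\in D.$$
Fix $\rho$ so small that this expression, with $\mu$ in place of $\mu_j$, is less than $\varepsilon$. Only finitely many $\alpha$ have a type, so the bound is less than $\varepsilon$ for all of them when $j$ is large. We also take $\rho$ small enough that the mesh, and the oscillation of $\tilde w$ on $\sigma\cup\sigma^*$, are at most $\varepsilon$.

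Next let $V$ be an open neighborhood of $D\cup\bigcup_iE_i$ of radius less than $\rho$. The $k$-skeleton of $\mathcal C_\alpha$ consists of $\binom Nk$ families of parallel planes. One family meets a given set with probability at most $h^{-p}$ times the measure of the set's projection along that family.

If $\alpha$ has type $E_i$, call $\xi_\alpha$ *good* when every family along which $E_i$ has null projection misses $V\cap(\zeta+Q_\alpha)$. Since $E_i$ is compact, we can shrink $V$ until this has probability at least $1-\varepsilon$ for every $\zeta$.

Now keep $\zeta$ uniform and, given $\zeta$, condition each typed $\xi_\alpha$ to be good. Write $\tilde{\mathbb E}$ for the resulting expectation. If $U\ge0$ depends on $\zeta$ and on at most $M$ of the conditioned shifts, then
$$\tilde{\mathbb E}\,U\le(1-\varepsilon)^{-M}\,\mathbb E\,U.\tag{4}$$

**Step 5: The cost.** Put $\nu=\sum_\sigma\mathcal H^p(\sigma^*)\,\mathcal H^k|_\sigma$, summed over $k$-cells. The left side of (1) is at most
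$$J=t_j^{-k}\int_{K_j}(\tilde w+\varepsilon)\,d\nu .$$

Let $\nu'$ be the part of $\nu$ in the wall zone. It gives each cube of side $\rho$ mass at most $C(\rho/h)^{N-1}h^N=C\varepsilon\rho^N$. Before conditioning, given all the $\xi_\alpha$, it is a fixed measure translated by $\zeta$. Fubini's theorem therefore gives $\mathbb E\,\nu'(K_j)\le C\varepsilon|K_j|$. The contribution of each block depends on at most $3^N$ shifts $\xi_\alpha$. By (4), the wall zone contributes at most $C\varepsilon$ to $\tilde{\mathbb E}J$.

Outside the wall zone, $\nu$ is $h^p\mathcal H^k$ on each family of planes. The average of one family over $\xi_\alpha$ is exactly Lebesgue measure. After conditioning, at most one fixed family in each block meets $K_j\cap V$. Applying (4) with $M=1$ gives
$$\tilde{\mathbb E}J\le C\varepsilon+\frac{1+\varepsilon}{1-\varepsilon}\Bigl(\int(\tilde w+\varepsilon)\,d\mu_j+C\mu_j(\mathbb R^N\setminus V)\Bigr).$$
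Since $V$ is open, $\limsup_j\tilde{\mathbb E}J\le\int\tilde w\,d\mu+C\varepsilon$.

**Step 6: The lower skeleton.** Before conditioning, averaging over $\zeta$ shows that $X^{k-1}$ meets a given ball of radius $2t_j$ with probability $O(t_j^{p+1})$. By (3), it meets $K_j$ with probability $O(t_j)$. The number of conditioned shifts does not depend on $j$, so by (4) the same holds after conditioning. For large $j$, some realization therefore has both $X^{k-1}\cap K_j=\emptyset$ and $J\le\int\tilde w\,d\mu+C\varepsilon$. ∎

### A.3 Proof of the lower bound (Theorem 7(a))

Let $\ell=\liminf L^kH_w(L,\delta)$, which we may assume is finite. Choose $L_j\uparrow\infty$ and $L_j$-Lipschitz maps $f_j$ with $L_j^kw(B_{f_j})\to\ell$. Put $\eta=(\delta'-\delta)/3$. Take $\varepsilon<1$ so small that moving the state by $4\varepsilon$ changes $g$ by at most $\eta$, and apply Lemma 13.

**Step 1: Slicing.** Write $g_j(x)=g(r(x),f_j(r(x)))$, and set
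$$B_j=\{x\in\mathcal S^{4\varepsilon_1}:g_j(x)>\delta\},\qquad K_j=\{x\in\mathcal S^{3\varepsilon_1}:g_j(x)\ge\delta+\eta\}.$$
By uniform continuity of $g$, there is $\theta\in(0,1)$ such that, for large $j$, the set $B_j$ contains the neighborhood of $K_j$ of radius $t_j=\theta/L_j$. Since $r$ is a submersion and $w>0$, we have $|B_j|\le Cw(B_{f_j})$.

Let $\tilde w(x)=\int w(s)\beta(x-s)\,ds$ be the density of $s+u$. Lemma 13 gives $\int_{B_j}\tilde w\le(1+\varepsilon)w(B_{f_j})$.

Apply Lemma 8 with error $\varepsilon_1$, and put $F=f_j\circ r\circ\Psi$. On each cell that meets $\mathcal S^{\varepsilon_1}$, the map $F$ is $(1+\varepsilon)^2L_j$-Lipschitz. If $y$ lies in a cell containing $s+u$, then $|r(\Psi y)-s|\le4\varepsilon$. Hence
$$\Psi(y)\notin K_j\quad\Longrightarrow\quad g(s,F(y))\le\delta+2\eta<\delta'.\tag{5}$$
So Lemma 14 gives a seamed policy $(\Sigma_u,f_u)$ at tolerance $\delta'$ for almost every $u$.

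If $\ell=0$, the last claim of Lemma 8 lets us apply Lemma 14 with $k+1$ in place of $k$. Thus $c(\delta')>k$.

**Step 2: Filling costs.** Let $x\in\Sigma_u\setminus\partial\mathcal S$, with $x+u$ in the relative interior of an $(N-k)$-simplex $\tau\subset\sigma^*$. By (2), the link at $x$ is a linear isomorphism, followed by radial projection to $\partial\sigma$, followed by $F$. The isomorphism is isotopic to an isometry.

Let $\Pi_\sigma$ be the nearest-point projection onto $\sigma$, defined on a ball in $\operatorname{aff}\sigma$ that is centered at $b_\sigma$ and contains $\sigma$. For $y$ on the boundary sphere, the segment $[y,\Pi_\sigma y]$ avoids the relative interior of $\sigma$. So on that sphere $\Pi_\sigma$ is homotopic to the radial projection as a map into $\partial\sigma$.

By (5), $F\circ\Pi_\sigma$ is admissible in Definition 5, and it leaves $O_x$ only on $\sigma\cap\Psi^{-1}K_j$. Thus
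$$e(x)\le(1+\varepsilon)^{2k}L_j^k\,\mathcal H^k(\sigma\cap\Psi^{-1}K_j).$$

**Step 3: Averaging over $u$.** Integrate first over the component of $u$ along $\tau$. Then apply the coarea formula to the orthogonal projection $\mathcal S\to\tau^\perp$, whose Jacobian is at most $1$. This gives
$$\mathbb E_u\int_{\mathcal S\cap(\tau-u)}w\,d\mathcal H^{n-k}\le\int_{\mathcal S}w(s)\int_\tau\beta(x-s)\,d\mathcal H^{N-k}(x)\,ds=\int_\tau\tilde w\,d\mathcal H^{N-k}.$$
Summing over $\tau$ and using (1), we obtain
$$\mathcal P_k(w,\delta')\le(1+\varepsilon)^{2k}\bigl((1+\varepsilon)\ell+\varepsilon\bigr).$$
Let $\varepsilon\to0$. ∎

### A.4 Proof of the upper bound (Theorem 7(b))

Fix a seamed policy $(\Sigma,f)$ and $\varepsilon>0$.

**Step 1: A crude filling.** Fix $a_0\in\mathcal A$ and let $\chi(t)=\min\{1,(t-1)_+\}$. Define
$$f^0_L(s)=a_0+\chi\bigl(L\operatorname{dist}(s,\Sigma)/T\bigr)\,(f(s)-a_0).$$
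For a large fixed $T$ and all large $L$, condition 2 shows that $f_L^0$ is $L$-Lipschitz. It equals $f$ at distance at least $2T/L$ from $\Sigma$.

**Step 2: Efficient local fillings.** Let $x$ be regular. After a linear change of $v$, assume that $Dv(x)$ is an isometry on the normal space.

Rescale a nearly optimal filling at $x$ so that it is $1$-Lipschitz, and extend it to be constant along rays outside its ball. On a distant annulus, insert a homotopy in $O_x$ from its boundary values to the link. The homotopy can be taken Lipschitz, because $O_x$ is open in the convex set $\mathcal A$. If the annulus is large enough, we obtain a $1$-Lipschitz map $F_x:\mathbb R^k\to\mathcal A$ that equals $\varphi(x,y/|y|)$ for large $|y|$.

For small $\eta>0$, the set $Y_x=\{y:g(x,F_x(y))\ge\delta-\eta\}$ is compact. Its measure can be made arbitrarily close to $e(x)$. For $s$ near $x$,
$$g(s,F_x(y))<\delta\quad\text{whenever }y\notin Y_x.\tag{6}$$
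The same filling is admissible at nearby regular points. Hence $e$ is upper semicontinuous, and it is bounded by the proof of Lemma 15. We can therefore choose a continuous $\bar e>e$ on the regular set with $\int_\Sigma\bar ew\le\int_\Sigma ew+\varepsilon$.

Now choose $F_x$, $Y_x$ and a neighborhood $W_x$ of $x$ on which the following hold.

- Condition (6) holds, and $|Y_x|\le\bar e$ on $\Sigma\cap W_x$.
- $\|Dv\|\le1+\varepsilon$, and the Jacobian of $v$ is at least $(1+\varepsilon)^{-1}$.
- For $s\notin\Sigma$, the whole segment from $f(s)$ to $\varphi(x,v(s)/|v(s)|)$ is safe at $s$.

The last condition can be met because $f$ is strictly safe and $\varphi$ is Lipschitz.

**Step 3: Gluing.** Choose finitely many disjoint compact sets $\Delta_i\subset\Sigma\cap W_{x_i}$ with $T^k\mathcal H^{n-k}(\Sigma\setminus\bigcup_i\Delta_i)\le\varepsilon$. Choose Lipschitz cutoffs $0\le\psi_i\le1$ with disjoint compact supports in $W_{x_i}$, equal to $1$ near $\Delta_i$. Writing $v_i$ for the submersion at $x_i$, put
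$$f_L=\Bigl(1-\sum_i\psi_i\Bigr)f_L^0+\sum_i\psi_i\,F_{x_i}(Lv_i).$$
This map takes values in $\mathcal A$ and has Lipschitz constant at most $(1+\varepsilon)L+O(1)$. We bound $\limsup L^kw(B_{f_L})$ on three regions.

- Where $\psi_i=1$, failure requires $Lv_i\in Y_{x_i}$. By the coarea formula, this region contributes at most $(1+\varepsilon)|Y_{x_i}|\int_{\Sigma\cap\operatorname{supp}\psi_i}w$.
- Where all $\psi_i$ vanish, failure occurs only within $2T/L$ of $\Sigma$. By (F3), the contribution is at most $C\varepsilon$, with $C$ depending only on $\mathcal S$ and $w$.
- Where $0<\psi_i<1$, the segment condition confines failure to distance $T_i/L$ from $\Sigma$, with $T_i$ fixed as $\operatorname{supp}\psi_i$ shrinks. By (F3), the contribution is at most $CT_i^k\mathcal H^{n-k}((\Sigma\cap\operatorname{supp}\psi_i)\setminus\Delta_i)$. Shrink the supports until these terms sum to at most $\varepsilon$.

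The total is at most $(1+\varepsilon)\int_\Sigma\bar ew+(C+1)\varepsilon$. Let $\varepsilon\to0$ and take the infimum over $(\Sigma,f)$. ∎

### A.5 Proof of the worst-case bound (Theorem 7(c))

Take $\varepsilon<1$ so small that moving the state by $2\varepsilon$ changes $g$ by at most $\delta'-\delta$, and apply Lemma 13. Since $r$ is a submersion, $r(s+u)$ has a density $q_s(s')$ that is jointly continuous in $(s,s')$.

If $f$ is $L$-Lipschitz, then $f(r(s+u))$ is a $(1+\varepsilon)L$-head. At state $s$ and tolerance $\delta'$, it hallucinates with probability at most $q_s(B_f)$. Since $q_s\le Cw$, the second claim follows.

By compactness, there are finitely many state densities $w_i$ such that every $q_s$ is at most $(1+\varepsilon)w_i$ for some $i$. For a probability vector $\lambda$, put $w_\lambda=\sum_i\lambda_iw_i$. Apply the minimax theorem to the convex hull of the vectors $(w_i(B_f))_i$. This gives
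$$\inf\ \max_i\ \mathbb E\,w_i(B_f)=\max_\lambda H_{w_\lambda}(L,\delta),$$
where the infimum is over finite mixtures of $L$-Lipschitz maps $f$. Finitely many state densities dominate all the $w_\lambda$ up to a factor $1+\varepsilon$. By part (b), the right side is therefore at most $(1+\varepsilon)(\sup_w\mathcal P_k(w,\delta)+o(1))L^{-k}$.

Use one more Gaussian coordinate to select $f$ from a mixture within $L^{-k-1}$ of the infimum. To keep the head continuous, interpolate linearly between consecutive maps on latent intervals of total probability at most $L^{-k-1}$. Compose with $r(s+u)$ and let $\varepsilon\to0$. ∎

### A.6 Proof of the Plateau law (Theorem 6)

If $c(\delta)=\infty$, approximate a continuous strictly safe map by a Lipschitz one. Otherwise $1\le c\le n$ by Lemma 15.

**(i)** Strict safety gives $\delta^-\in(\delta_0,\delta)$ with $c(\delta^-)=c$. Lemma 15 and Theorem 7(b) give $H_w(L,\delta^-)=O(L^{-c})$. Theorem 7(c) then gives $H^*(L,\delta)=O(L^{-c})$.

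The function $c(\cdot)$ is nondecreasing and takes at most $n+1$ values. So, with at most $n$ exceptions, $c(\delta')=c(\delta)$ for some $\delta'>\delta$. For these tolerances, Theorem 7(a) forces $\liminf L^cH_w(L,\delta)>0$.

**(ii)** The functions $\mathcal P_k(w,\cdot)$ and $\sup_w\mathcal P_k(w,\cdot)$ are nonincreasing. In addition to the exceptions in (i), remove their discontinuities, for every $k$ and for $w$ in a countable uniformly dense family. The bound $w\le(1+\varepsilon)w'$ implies $\mathcal P_k(w,\cdot)\le(1+\varepsilon)\mathcal P_k(w',\cdot)$. So at the remaining tolerances, continuity holds for every $w$.

Both limits now follow from Theorem 7 and $H_w\le H^*$. They are positive and finite by (i). ∎

### A.7 An exceptional tolerance

Let $\mathcal S=[-1,1]$, $\mathcal A=[-2,4]$, $\delta=0$, and
$$g(s,a)=\min\{(a^3-s)(a^3-2s),\ |a-3|+|s|-\tfrac12\}.$$
Every state has an action with $g<0$, so $\delta_0<0$. For $L\ge1$, the $L$-Lipschitz map $\operatorname{sign}(s)\min\{L|s|,|s|^{1/3}\}$ fails only where $|s|<L^{-3/2}$.

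Conversely, let $f$ be $L$-Lipschitz. Unless it fails on an interval of length $\frac14$, it is safe somewhere in $[-1,-\frac34]$ and somewhere in $[\frac34,1]$. It then takes every value in $[0,b]$, where $b=\frac12L^{-1/2}$, and it does so on a set of length at least $b/L$. These values are safe only for $s\in[0,b^3]$. So $f$ fails on a set of length at least $\frac38L^{-3/2}$. Hence $H_w(L,0)=\Theta(L^{-3/2})$.

## B Contact Tasks: Proofs

### B.1 Proof of Theorem 10

**The exponent.** Let $Y$ be the $k$-skeleton, with $k\le n$. The complement of the dual $(n-k-1)$-skeleton deformation retracts onto $Y$. So a section over $Y$ gives a section over that complement, and $c(\delta)>k$.

Conversely, suppose $c(\delta)>k$, with witnesses $\Sigma$ and $f$. Take $r$ from Lemma 13 with $\varepsilon$ small. The difference set $r^{-1}(\Sigma)-Y$ has dimension at most $N-1$. So for some small $u$, the map $r_u(y)=r(y+u)$ sends $Y$ into $\mathcal S\setminus\Sigma$. Then $y\mapsto\Pi(r_uy,f(r_uy))$ lifts $r_u|_Y$ to the bundle. Since $r_u|_Y$ is homotopic to the inclusion, homotopy lifting gives a section over $Y$.

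In particular, $c$ is constant on $(0,\bar\delta)$.

**Continuity of the constant.** Fix $\delta\in(0,\bar\delta)$. Let $\psi\ge0$ be a smooth bump supported in $(0,\bar\delta)$ and equal to $1$ near $\delta$. For small $t>0$ define
$$\Phi_t(s,a)=a-2t\,\psi(g(s,a))\,\frac{a-\Pi(s,a)}{g(s,a)},$$
with $\Phi_t(s,a)=a$ wherever $\psi(g(s,a))=0$.

This map moves $a$ along the segment toward $\Pi(s,a)$, so its values lie in $\mathcal A$. It takes actions safe at $\delta+t$ to actions safe at $\delta-t$. The difference $\Phi_t(s,a)-a$ is $Ct$-Lipschitz. Therefore
$$H_w\bigl((1+Ct)L+Ct,\ \delta-t\bigr)\le H_w(L,\delta+t).$$
Theorem 7(a) and (b) give $\mathcal P_k(w,\delta-t/2)\le(1+Ct)^k\,\mathcal P_k(w,\delta+t)$, with $C$ independent of $w$. So $\mathcal P_c(w,\cdot)$ and its supremum over $w$ are continuous at $\delta$. The argument of Appendix A.6 therefore applies at $\delta$. ∎

### B.2 Proof of Theorem 11

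**Upper bound.** For a transverse section $\xi$, the pair $(\{\xi=0\},\xi/|\xi|)$ is a seamed policy. Each link is homotopic to an isometry onto $\mathcal M(x)$. The unit ball of $E_x$ fills it at cost $\omega_k(1-\delta)^k$. Apply Theorem 7(b).

**Lower bound.** Let $P_s$ be the orthogonal projection onto $E_s$, and let $\nabla$ be the connection obtained by projecting derivatives. Fix $t\in(0,1-\delta)$.

Given an $L$-Lipschitz $f$, smooth the section $P_sf(s)$. This gives a smooth section $\xi$ with $\|\nabla\xi\|\le L+C$ and $|\xi-Pf|\le1-\delta-t$. Since $g(s,a)\ge1-|P_sa|$, we have $\{|\xi|<t\}\subset B_f$.

Let $\Theta$ be the increasing radial diffeomorphism that carries the standard Gaussian on a $k$-dimensional space to the uniform law on its open ball of radius $t$. Its derivative is bounded. For $Z\sim\mathcal N(0,I_d)$, define the random section $\zeta(s)=\Theta(P_sZ)$. For fixed $s$, the map $Z\mapsto\zeta(s)$ is a submersion. Hence $\xi-\zeta$ is almost surely transverse to zero.

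Apply the coarea formula to both projections of $\{(s,Z):\xi(s)=\zeta(s)\}$. This gives the Kac–Rice identity
$$\mathbb E\int_{\{\xi=\zeta\}}w\,d\mathcal H^{n-k}=\frac1{\omega_kt^k}\int_{\{|\xi|<t\}}w(s)\,\mathbb E\bigl[J_k(\nabla\xi-\nabla\zeta)\bigm|\zeta(s)=\xi(s)\bigr]\,ds,$$
where $J_k(M)=\sqrt{\det MM^{\mathsf T}}\le\|M\|^k$.

Since $P(dP)P=0$, we have $\|\nabla\zeta(s)\|\le C|(I-P_s)Z|$. The vector $(I-P_s)Z$ is independent of $\zeta(s)$. So the conditional expectation is at most $(L+C')^k$, with $C'$ independent of $f$ and $L$.

The left side is at least the infimum in the theorem. Hence $w(B_f)$ is at least $\omega_kt^k(L+C')^{-k}$ times that infimum. Let $L\to\infty$, and then let $t\uparrow1-\delta$. ∎

### B.3 Proof of Corollary 12

Here $E=TS^2$ and $k=n=2$, and we may take $\bar\delta=1$. By the Poincaré–Hopf theorem, every transverse tangent field has at least two zeros. A field with exactly two exists, and a diffeomorphism moves them to any two distinct points. So the infimum in Theorem 11 is $2\min w$, which gives the first formula.

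By Theorem 10, $c=2$ and $\lim L^2H^*=\sup_w2\pi(1-\delta)^2\min w$. The supremum is attained at the uniform density $w=1/(4\pi)$ and equals $(1-\delta)^2/2$. ∎
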